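# How Much Ambiguity Can Chain-of-Thought Prompting Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tutunov et al. (2023) bound the error of few-shot chain-of-thought prompting, in a hierarchical latent language model, by a product of ambiguity odds. Their geometric rate needs a uniform prior over contexts and an ambiguity below 1/2 in every example. We remove both requirements and determine the optimal rate. If the examples are drawn from the language and every context has *mean* ambiguity at most $\delta$, the expected total variation error after $N$ examples is $O((2\delta)^{N/2}/\sqrt N)$ for $\delta\le 1/2$ and $O(\sqrt{\log(1/(1-\delta))/N}+\delta^N)$ for $1/2<\delta<1$. The constants are absolute, the prior is arbitrary, and the contexts may be infinitely many and arbitrarily close to each other. We prove matching lower bounds for all predictors. For an individual prompt, we show that its two least ambiguous examples already control the error, while a single one does not.

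## 1 Introduction

Large language models (LLMs) solve reasoning tasks more reliably when the prompt contains worked examples with intermediate steps (Wei et al., 2022). A common explanation is Bayesian: the examples are evidence about a hidden task, and a model that has learnt the distribution of the language weighs this evidence implicitly. This paper asks how clear the examples must be for that mechanism to work.

**Bayesian Accounts of In-Context Learning:** Xie et al. (2022) proposed the explanation for mixtures of hidden Markov models, and Wies et al. (2023) gave finite-sample guarantees for separated tasks. Wakayama and Suzuki (2025) and Tong et al. (2026) prove fast identification among finitely many distinguishable tasks or task families. Jeon et al. (2024) bound the time-averaged log loss through the information content of the latent variable. Jiang (2023) instead measured difficulty by *ambiguity*, the posterior probability of misreading a message.

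**Guarantees for Chain-of-Thought Prompting:** Tutunov et al. (2023) extended ambiguity to chains of thought (CoTs) generated from a latent context and evolving intentions. Under a uniform prior, their main theorem bounds the error in the likelihood of any continuation of an input $x_0$, given examples $Z_1,\dots,Z_N$, by
$$
2\,\frac{\epsilon(x_0)}{1-\epsilon(x_0)}\prod_{k=1}^N\frac{\epsilon(Z_k)}{1-\epsilon(Z_k)}, \tag{1}
$$
where $\epsilon$ denotes ambiguity. Every example of ambiguity above 1/2 makes (1) worse, and a prior of skewness $\gamma$ multiplies it by $\gamma^N$. Jiao et al. (2026) add pretraining error and composed tasks, again with ambiguity products whose decay depends on the imbalance of the prior. Hu et al. (2024) also treat pretraining, and obtain exponential decay from a Hellinger separation between tasks, with a prefactor depending on the task set and the prior. None of these results gives a rate from the ambiguity level alone once examples of ambiguity above 1/2 are allowed.

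**Contributions of This Paper:** We give such a rate, in the model of Tutunov et al., at every level of ambiguity. Informally, for each fixed $\delta\in(0,1)$, the worst case over languages of mean ambiguity at most $\delta$ is
$$
\mathbb E\,\mathrm{TV}\Big(p_{\tt LLM}(\cdot\mid{\tt Input},N\ {\tt Examples}),\ q(\cdot\mid{\tt Input},{\tt Context})\Big)\ \asymp_\delta\ \frac{\min\{1,2\delta\}^{N/2}}{\sqrt N}.
$$
Thus 1/2 is the point where the worst-case rate turns from geometric to polynomial, and convergence continues beyond it. Theorems 3.1 and 3.2 also give the dependence on $\delta$. The upper bound involves no separation, no count of contexts and no skewness. Theorem 4.1 then treats a fixed context and the ambiguities of the prompt at hand. It contains (1), and adds bounds in which only two ambiguities appear and $\gamma$ enters once.

We use several known ideas. Square-root summability of a prior as a route to convergence is due to Barron and Cover (1991) and Walker (2004); see also Walker et al. (2007). Our observation is that two examples of bounded ambiguity create this summability. We also use the standard symmetry between the truth and a posterior draw, an inequality of Esseen (1968), and the lower-bound methods of Le Cam and Assouad (Tsybakov, 2009). Bounding many observations by the quality of one is known in coding theory as information combining, with sharp entropy bounds for binary inputs (Land et al., 2005; Sutskover et al., 2005). For a fixed finite channel, the exponent is the smallest pairwise Chernoff information (see Rameshwar and Weinberger, 2024). The difficulty here is to bound the prediction error uniformly over all context sets and priors.

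## 2 Chain-of-Thought Model

### 2.1 Chains in the Language

We use the graphical model of Tutunov et al. (2023), allowing the set of contexts $\mathcal C$ to be countable. A context $c$ has prior probability $\pi(c)>0$. It generates intentions $\theta_i$ and messages $x_i$, both from countable sets, by
$$
\theta_i\sim q(\cdot\mid x_{0:i-1},\theta_{0:i-1},c),\qquad x_i\sim q(\cdot\mid\theta_i),\qquad i=0,1,\dots,
$$
until a stop message appears, which happens almost surely. We write $q_c$ for the law of the resulting chain $z=(x_0,x_1,\dots)$. A *language* is a pair $(\pi,(q_c)_{c\in\mathcal C})$, and $q(c\mid\cdot)$ denotes the posterior over contexts. Any family of laws on finite chains arises in this way, by taking $\theta_i=x_i$.

### 2.2 Chains in the LLM

**The Prompted Model:** As in the theorem we improve, the LLM is taken to match the marginal law of the language, with all chains of a prompt independent given one shared context. For a continuation $y$ of the input $x_0$, this means
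$$
p_{\tt LLM}(y\mid x_0,Z_{1:N})=\sum_c q(c\mid x_0,Z_{1:N})\,q_c(y\mid x_0).
$$

**Ambiguity and Mean Ambiguity:** For a chain $z$ generated from $c$, define
$$
\epsilon_c(z)=1-q(c\mid z),\qquad r_c(z)=\frac{\epsilon_c(z)}{1-\epsilon_c(z)},\qquad \bar\epsilon(c)=\mathbb E_{Z\sim q_c}\,\epsilon_c(Z).
$$
The first two definitions also apply to an input $x_0$. Since $\mathbb E_{Z\sim q_c}[1/q(c\mid Z)]\le1/\pi(c)$, Jensen's inequality gives
$$
\bar\epsilon(c)\le 1-\pi(c)<1. \tag{2}
$$
The ambiguity in (1) also counts misreadings of the intentions, so it is at least $\epsilon_c(z)$. Our upper bounds are nondecreasing in the ambiguities, and the two notions coincide in our lower bounds. All results therefore hold for either definition.

It is natural to constrain the mean. If *every* chain of every context had ambiguity below 1/2, no chain could come from two contexts, and the context would never be in doubt.

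**An Example:** Take $K\ge53$ equally likely contexts and a constant input. The single thought names the true context with probability 0.8, and otherwise names a uniformly chosen wrong one. The odds $r_c$ equal $1/4$ in the first case and $5K-6$ in the second. As $0.8\log(1/4)+0.2\log(5K-6)>0$, the bound (1) diverges almost surely. The mean ambiguity is at most 0.36, so the next theorem gives error $O(0.72^{N/2}/\sqrt N)$ uniformly in $K$.

## 3 LLMs Produce Correct CoTs at Every Level of Ambiguity

**Main Theorem:** The following setting is used throughout.

---

**Problem Setup**

- The true context is $c^*\sim\pi$.
- Given $c^*$, the examples $Z_1,\dots,Z_N$ are independent chains from $q_{c^*}$. The input $x_0$ is the first message of a further independent chain.
- The errors on one input and on a random input are
$$
\Delta(x_0)=\mathrm{TV}\big(p_{\tt LLM}(\cdot\mid x_0,Z_{1:N}),\,q_{c^*}(\cdot\mid x_0)\big),\qquad \mathrm{Err}_N=\mathbb E_{x_0\sim q_{c^*}}\Delta(x_0).
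$$

---

Total variation is taken over complete continuations. Hence $\Delta(x_0)$ bounds the likelihood difference considered in (1), and also the error in the probability of any final answer. Define
$$
\Psi_N(\delta)=\begin{cases}\dfrac{(2\delta)^{N/2}}{\sqrt N}, & 0\le\delta\le\frac12,\\[3mm] \min\Big\{1,\ \sqrt{\tfrac1N\log_2\tfrac1{1-\delta}}+\delta^N\Big\}, & \frac12<\delta<1.\end{cases}
$$

**Theorem 3.1.** *There is an absolute constant $A$ such that, for every language and every $N\ge2$,*
$$
\mathbb E\,\mathrm{Err}_N\le A\sum_{c}\pi(c)\,\Psi_N(\bar\epsilon(c)).
$$
*In particular, $\mathbb E\,\mathrm{Err}_N\le A\Psi_N(\delta)$ if every context has mean ambiguity at most $\delta$. If the prior is uniform, then also $\mathbb E[\mathrm{Err}_N\mid c^*=c]\le A\Psi_N(\bar\epsilon(c))$ whenever $\bar\epsilon(c)\le1/2$ or $N\ge(1-\bar\epsilon(c))^{-2}$.*

By (2) and dominated convergence, the bound tends to zero for every language. A very ambiguous context affects it only in proportion to its prior probability.

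*Proof sketch.* Appendix B gives the full proof. The error is controlled by the distance between $c^*$ and a posterior draw $\hat c$. The two are exchangeable, so at the cost of a factor 2 we may assume $\pi(\hat c)\ge\pi(c^*)$. This removes the skewness. Next, for such rival contexts, Cauchy–Schwarz shows that the square roots of their posterior odds after two examples $z,z'$ sum to at most $\sqrt{r_{c^*}(z)r_{c^*}(z')}$. This removes the number of contexts. For $\delta\le1/2$, only boundedly many rivals are close enough to matter, and each contributes $O((2\delta)^{N/2}/\sqrt N)$. For short prompts and $\delta$ near 1, we use one example that supports $c^*$ and one that supports $\hat c$. These exist except with probability $O(\delta^N)$. ∎

**Optimality:** The rate cannot be improved, even by a predictor that knows the language.

**Theorem 3.2.** *There is an absolute constant $a>0$ with the following property. For every $\delta\in(0,1)$ and every even $N\ge2$, some language with finitely many contexts, a uniform prior and $\max_c\bar\epsilon(c)\le\delta$ forces*
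$$
\mathbb E\,\mathrm{Err}_N\ge a\,\Psi_N(\delta)
$$
*for every predictor used in place of $p_{\tt LLM}$.*

Appendix C contains the proof. For odd $N$, apply the theorem with $N+1$ to a predictor that ignores one example, and note that $\Psi_{N+1}(\delta)\ge\frac12\sqrt\delta\,\Psi_N(\delta)$.

Two consequences follow. Below 1/2, the exact worst-case geometric base is $\sqrt{2\delta}$. From 1/2 upwards, the worst-case number of examples needed to reach a small expected error $\eta$ is, up to absolute constants,
$$
\frac{1}{\eta^2}\log\frac1{1-\delta}+\frac1{1-\delta}\log\frac1\eta .
$$

## 4 Which Examples in a Prompt Matter?

We now fix $c^*$ and bound the error through the ambiguities of the examples actually drawn. Put $r_k=r_{c^*}(Z_k)$, and let $r_{(1)}\le r_{(2)}$ be the two smallest of these odds. Let
$$
\gamma=\sup_c\frac{\pi(c^*)}{\pi(c)},\qquad b_{\max}=\sup_{c:\,q_c\ne q_{c^*}}\sum_z\sqrt{q_c(z)q_{c^*}(z)},
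$$
with $\sup\emptyset=0$. The first is the skewness parameter of Tutunov et al. If it is finite, then $\mathcal C$ is finite and $b_{\max}<1$.

**Theorem 4.1.** *Fix a context $c^*$ with $\gamma<\infty$.*

*(i) For all examples and inputs that $c^*$ can generate, $\Delta(x_0)\le B/(1+B)$, where $B=\gamma^N r_{c^*}(x_0)\prod_k r_k$.*

*(ii) Let $N\ge3$, $\alpha\in(0,1)$ and $R=16\alpha^{-2}\sqrt{\gamma\,r_{(1)}r_{(2)}}$. With probability at least $1-\alpha$ over the examples,*
$$
\mathrm{Err}_N\le\min\left\{\sqrt{\frac{8\log(1+R/2)}{N-2}},\ \ 2R^2\,b_{\max}^{2(N-2)}\right\}.
$$

The proof is in Appendix D. Part (i) is the computation behind (1), combined with the observation that the error is at most the ambiguity of the whole prompt (Jiang, 2023; Jiao et al., 2026). We record it because it applies to hand-picked prompts, and it can be the smallest bound when all examples are clear.

Part (ii) is the new statement. If two examples have ambiguity at most 0.99, say, its first term is $O(\sqrt{\log(2\gamma/\alpha)/N})$, however ambiguous the other $N-2$ are. Its second term gives a geometric rate under separation, as in Hu et al. (2024), but with a prefactor that depends only on $\alpha$, $\gamma$ and two odds.

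**Skewed Priors and a Single Clear Example:** In part (ii), skewness costs order $\log\gamma$ examples. For a fixed context this cost is unavoidable. Moreover, $r_{(2)}$ cannot be replaced by $r_{(1)}$.

**Proposition 4.2.** *For every $N\ge3$, each of the following holds for some language and some context $c^*$.*

*(a) We have $\gamma=2^N$, every example has ambiguity exactly 1/2, and $\mathrm{Err}_N=1/4$ with probability at least 1/4.*

*(b) The prior is uniform, and with probability at least 1/11 both $r_{(1)}\le1$ and $\mathrm{Err}_N\ge1/6$.*

Appendix E gives the constructions. They are in the spirit of the inconsistent posterior of Barron et al. (1999): many wrong contexts jointly imitate the true one.

## 5 Conclusion

In the hierarchical model of Tutunov et al., the mean ambiguity of one example determines the worst-case error of $N$-shot CoT prompting. The rate is geometric with base $\sqrt{2\delta}$ below $\delta=1/2$ and of order $N^{-1/2}$ from there on, whatever the prior and the number of contexts. Within a prompt, two reasonably clear examples suffice for a guarantee.

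**Future Work:** Our new bounds concern examples and inputs drawn from the language, and they keep the idealisation that the LLM matches the marginal law. An imperfect model adds its own total variation error, by the triangle inequality. It remains to treat dependent or corrupted examples, and to estimate mean ambiguity for trained models.

## A Notation and Common Lemmas

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability given $c^*$. We abbreviate $q_*=q_{c^*}$, $\epsilon=\epsilon_{c^*}$, $r=r_{c^*}$ and $\nu(c)=q(c\mid Z_{1:N})$. For a context $c$, set
$$
w_c=\frac{\pi(c)}{\pi(c^*)},\quad L_c=\frac{q_c}{q_*},\quad \Lambda_c=\prod_{k=1}^NL_c(Z_k),\quad b_c=\mathbb E_*\sqrt{L_c},\quad h_c=\sqrt{1-b_c^2}.
$$
Here $L_c$ is defined on the support of $q_*$. Since $b_c=\sum_z\sqrt{q_c(z)q_*(z)}$, the distance $h_c$ is symmetric in $c$ and $c^*$.

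A *rival* is a context $c\ne c^*$ with $b_c>0$. All other contexts different from $c^*$ have $L_c=0$ and $\nu(c)=0$ almost surely. By the definitions and Bayes' rule, rivals satisfy
$$
\mathbb E_*L_c\le1,\qquad \sum_{c\text{ rival}}w_cL_c=r,\qquad \nu(c)\le\frac{w_c\Lambda_c}{1+w_c\Lambda_c}\le\frac12\sqrt{w_c\Lambda_c}. \tag{3}
$$
For a possibly random set $\mathcal S$ of rivals, put
$$
D(\mathcal S)=\sum_{c\in\mathcal S}\nu(c)h_c\le1,\qquad W(\mathcal S)=\sum_{c\in\mathcal S}\frac{\sqrt{w_c\Lambda_c}}{b_c^{N-2}}.
$$
For $\gamma\ge1$, let $\mathcal C_\gamma$ be the set of rivals with $w_c\ge1/\gamma$. Finally, given $Z_{1:N}$, let $\hat c$ be drawn from $\nu$ independently of $c^*$.

**Lemma A.1.** *Almost surely, $\mathrm{Err}_N\le2\sum_c\nu(c)h_c$. If $c^*\sim\pi$, then $\mathbb E\,\mathrm{Err}_N\le4\,\mathbb E D(\mathcal C_1)$.*

*Proof.* Let $\hat q=\sum_c\nu(c)q_c$, so that $p_{\tt LLM}(y\mid x_0,Z_{1:N})=\hat q(y\mid x_0)$. If $q_*(x_0)>0$, then $\hat q(x_0)>0$ and
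$$
q_*(x_0)\,|\hat q(y\mid x_0)-q_*(y\mid x_0)|\le|q_*(x_0)-\hat q(x_0)|\,\hat q(y\mid x_0)+|\hat q(x_0,y)-q_*(x_0,y)|.
$$
Summing gives $\mathrm{Err}_N\le2\,\mathrm{TV}(\hat q,q_*)\le2\sum_c\nu(c)\mathrm{TV}(q_c,q_*)$. By Cauchy–Schwarz,
$$
\mathrm{TV}(q_c,q_*)=\tfrac12\sum_z|\sqrt{q_c}-\sqrt{q_*}|\,(\sqrt{q_c}+\sqrt{q_*})\le\sqrt{1-b_c^2}. \tag{4}
$$
This proves the first claim.

If $c^*\sim\pi$, then $c^*$ and $\hat c$ are independent and identically distributed given $Z_{1:N}$. By symmetry of the distance,
$$
\mathbb E h_{\hat c}\le2\,\mathbb E\big[h_{\hat c}\mathbf 1\{\pi(\hat c)\ge\pi(c^*)\}\big]=2\,\mathbb ED(\mathcal C_1).\qquad∎
$$

**Lemma A.2.** *For $N\ge3$, $\;D(\mathcal S)^2\le\frac2{N-2}\log(1+W(\mathcal S)/2)$.*

*Proof.* The function $\phi(x)=e^{(N-2)x^2/2}$ is convex, and $\phi(h_c)\le b_c^{-(N-2)}$ because $b_c^2\le e^{-h_c^2}$. Apply Jensen's inequality under $\nu$ to $h_c\mathbf 1\{c\in\mathcal S\}$, and then use (3):
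$$
\phi(D(\mathcal S))\le1+\sum_{c\in\mathcal S}\nu(c)\phi(h_c)\le1+W(\mathcal S)/2.\qquad∎
$$

**Lemma A.3.** *For $N\ge3$, $\gamma\ge1$ and $t>0$,*
$$
\mathbb P_*\Big(W(\mathcal C_\gamma)>t\sqrt{\gamma\,r_{(1)}r_{(2)}}\Big)\le4/\sqrt t.
$$

*Proof.* Fix $i<j$. On $\mathcal C_\gamma$ we have $\sqrt{w_c}\le\sqrt\gamma\,w_c$. Independence, Cauchy–Schwarz and (3) give
$$
\mathbb E_*[W(\mathcal C_\gamma)\mid Z_i,Z_j]=\sum_{c\in\mathcal C_\gamma}\sqrt{w_cL_c(Z_i)L_c(Z_j)}\le\sqrt\gamma\sum_{c\in\mathcal C_\gamma}\sqrt{w_cL_c(Z_i)}\sqrt{w_cL_c(Z_j)}\le\sqrt{\gamma r_ir_j}.
$$
So the event $F_{ij}=\{W(\mathcal C_\gamma)>t\sqrt{\gamma r_ir_j}\}$ has conditional probability at most $1/t$.

It remains to account for the choice of the pair. Let $H$ be the distribution function of $r_1$, and let $V_1,\dots,V_N$ be uniform on $[0,1]$, independent of each other and of the examples. Set
$$
U_k=H(r_k-)+V_k\big(H(r_k)-H(r_k-)\big).
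$$
The pairs $(Z_k,U_k)$ are independent, each $U_k$ is uniform, and $U_k<U_l$ implies $r_k\le r_l$.

Let $E_{ij}$ be the event that $U_i,U_j$ are the two smallest, and let $M=\max\{U_i,U_j\}$. Given $(Z_i,U_i,Z_j,U_j)$, the probability of $E_{ij}\cap F_{ij}$ is at most
$$
\min\{(1-M)^{N-2},1/t\}\le t^{-1/2}(1-M)^{N/2-1}.
$$
The density of $M$ is $2u$, and $\int_0^12u(1-u)^{N/2-1}du=8/(N(N+2))$. Summing over the $N(N-1)/2$ pairs proves the lemma. ∎

## B Proof of Theorem 3.1

In Sections B.1 and B.2, the context $c^*$ is fixed and $\delta=\bar\epsilon(c^*)$.

### B.1 Mean Ambiguity at Most 1/2

We use the following inequality (Esseen, 1968; Petrov, 1975, Chapter III). If $X_1,\dots,X_N$ are independent and identically distributed real variables and $v=\mathbb E\min\{1,(X_1-X_2)^2\}>0$, then
$$
\sup_y\mathbb P\Big(y\le\sum_kX_k\le y+1\Big)\lesssim\frac1{\sqrt{Nv}}. \tag{5}
$$

**Lemma B.1.** *Let $0<\delta\le1/2$, $\beta=\sqrt{2\delta}$ and $N\ge2$. Every $c\in\mathcal C_1$ satisfies*
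$$
h_c\,\mathbb E_*\frac{\Lambda_c}{1+\Lambda_c}\lesssim\frac{\beta^N}{\sqrt N}.
$$

*Proof.* Drop the subscript $c$, and assume $h>0$. Since $w\ge1$, (3) gives $L\le r$, so $\mathbb E_*[L/(1+L)]\le\delta$. By Cauchy–Schwarz,
$$
b^2\le\mathbb E_*\Big[\frac L{1+L}\Big]\,\mathbb E_*[1+L]\le\beta^2.
$$
Define a tilted law by $\tilde{\mathbb E}f=\mathbb E_*[\sqrt L f]/b$. Under it, $X=\frac12\log L$ is finite and
$$
\tilde{\mathbb E}e^{\pm X}\le\frac1b,\qquad \tilde{\mathbb E}\operatorname{sech}X=\frac2b\,\mathbb E_*\frac L{1+L}\le\frac{\beta^2}b. \tag{6}
$$
For independent tilted copies $X_k$ of $X$,
$$
\mathbb E_*\frac\Lambda{1+\Lambda}=\frac{b^N}2\,\tilde{\mathbb E}\operatorname{sech}\Big(\sum_{k=1}^NX_k\Big). \tag{7}
$$
Let $v=\tilde{\mathbb E}\min\{1,(X_1-X_2)^2\}$.

*Case $v>h^2/14$.* The suprema of $\operatorname{sech}$ over the intervals $[m,m+1]$, $m\in\mathbb Z$, are summable. By (5), the tilted expectation in (7) is $\lesssim1/(h\sqrt N)$. Since $b\le\beta$, the claim follows.

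*Case $v\le h^2/14$.* By Fubini's theorem, some real $s$ has $\tilde{\mathbb E}\min\{1,(X-s)^2\}\le v$. Thus $X$ lies in $I=[s-1,s+1]$ with tilted probability at least $1-v$. Put $m_\pm=\tilde{\mathbb E}[e^{\pm X}\mathbf 1\{X\in I\}]$. As $\cosh y\le1+3\min\{1,y^2\}$ for $|y|\le2$,
$$
m_+m_-=\tilde{\mathbb E}\big[\cosh(X_1-X_2)\mathbf 1\{X_1,X_2\in I\}\big]\le1+3v.
$$
By (6), $(1-bm_+)(1-bm_-)\ge0$. Hence
$$
b(m_++m_-)\le1+b^2m_+m_-\le2-h^2+3v.
$$
Cauchy–Schwarz and (6) now give
$$
1-2v\le(1-v)^2\le\tilde{\mathbb E}[\operatorname{sech}X]\,\frac{m_++m_-}2\le\frac{\beta^2}{b^2}\Big(1-\frac{h^2}2+\frac{3v}2\Big).
$$
Since $v\le h^2/14$, the last bracket is at most $1-h^2/4-2v\le(1-h^2/4)(1-2v)$. Therefore $b^2\le\beta^2(1-h^2/4)$. By (7), the quantity in the lemma is at most $hb^N\le\beta^Nhe^{-Nh^2/8}\lesssim\beta^N/\sqrt N$. ∎

**Lemma B.2.** *If $\delta\le1/2$ and $N\ge2$, then $\mathbb E_*D(\mathcal C_1)\lesssim\Psi_N(\delta)$.*

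*Proof.* If $\delta=0$, there are no rivals. Otherwise let $\beta=\sqrt{2\delta}$ and $G=\{z:r(z)\le8\}$. Outside $G$ we have $\epsilon>8/9$, so
$$
p:=1-q_*(G)\le9\delta/8=(3\beta/4)^2.
$$
On $G$ we have $r=(1+r)\epsilon\le9\epsilon$. Put $g_c=\mathbb E_*[\sqrt{L_c}\mathbf 1_G]$. Cauchy–Schwarz and (3) yield
$$
\sum_{c\in\mathcal C_1}w_cg_c^2\le\mathbb E_*[r\mathbf 1_G]\le5\beta^2,\qquad b_c\le g_c+\sqrt p\le g_c+\tfrac34\beta. \tag{8}
$$
Call $c\in\mathcal C_1$ *near* if $g_c>\beta/8$, and *far* otherwise.

By (8), the weights $w_c$ of the near rivals sum to at most 320. Since $w_c\ge1$, (3) gives $\nu(c)\le w_c\Lambda_c/(1+\Lambda_c)$. By Lemma B.1, the near rivals contribute $\lesssim\beta^N/\sqrt N$ to $\mathbb E_*D(\mathcal C_1)$.

Far rivals have $b_c\le7\beta/8$. For $i<j$, (3), (8) and $\sqrt{w_c}\le w_c$ give
$$
\mathbb E_*\Big[\mathbf 1\{Z_i,Z_j\in G\}\sum_{c\text{ far}}\nu(c)\Big]\le\sum_{c\text{ far}}\sqrt{w_c}\,g_c^2\,b_c^{N-2}\le5(7/8)^{N-2}\beta^N.
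$$
The probability that fewer than two examples lie in $G$ is at most $Np^{N-1}\le N(9/16)^{N-1}\beta^N$, because $\beta\le1$ and $2N-2\ge N$. So the far rivals contribute at most
$$
\big(5N^2(7/8)^{N-2}+N(9/16)^{N-1}\big)\beta^N\lesssim\beta^N/\sqrt N.\qquad∎
$$

### B.2 Larger Mean Ambiguity

Write $\kappa=1-\delta=\mathbb E_*\,q(c^*\mid Z)$. We first treat long prompts.

**Lemma B.3.** *If $\delta>1/2$ and $N\ge\kappa^{-2}$, then $\mathbb E_*D(\mathcal C_1)\lesssim\Psi_N(\delta)$.*

*Proof.* Here $N>4$. The set $\{z:q(c^*\mid z)\ge\kappa/2\}$ has $q_*$-probability at least $\kappa/2$, and $r\le2/\kappa$ on it. If $J$ counts the examples in this set, then
$$
\mathbb P_*(J\le1)\le2\,\mathbb E_*2^{-J}\le2(1-\kappa/4)^N\le2e^{-\sqrt N/4}.
$$
Let $V=\frac\kappa2W(\mathcal C_1)\mathbf 1\{J\ge2\}$. Lemma A.3 gives $\mathbb P_*(V>t)\le4/\sqrt t$, and hence
$$
\mathbb E_*\log(1+V)\le\int_0^\infty\frac{4\,dt}{\sqrt t\,(1+t)}<13.
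$$
When $J\ge2$, we have $\log(1+W(\mathcal C_1)/2)\le\log(1/\kappa)+\log(1+V)$. By Lemma A.2 and Jensen's inequality,
$$
\mathbb E_*D(\mathcal C_1)\le\sqrt{\frac{2(\log(1/\kappa)+13)}{N-2}}+2e^{-\sqrt N/4}\lesssim\sqrt{\frac{\log_2(1/\kappa)}N}.
$$
Together with $D(\mathcal C_1)\le1$, this proves the lemma. ∎

For short prompts, put $G_c=\{z:q(c\mid z)\ge1/(2N)\}$. Call $c$ *listed* if some example lies in $G_c$. The list is a function of the examples alone.

**Lemma B.4.** *For every $c^*$ and $N\ge3$,*
$$
\mathbb P_*(c^*\text{ is not listed})\le2\delta^N,\qquad \mathbb E_*\big[h_{\hat c}\mathbf 1\{c^*\text{ and }\hat c\text{ are listed}\}\big]\lesssim\sqrt{\frac{\log N}N}.
$$

*Proof.* By Markov's inequality, an example lies outside $G_{c^*}$ with probability at most $\delta/(1-\frac1{2N})$. Since $(1-\frac1{2N})^N\ge\frac12$, the first claim follows.

Let $\mathcal S$ be the set of listed rivals if $c^*$ is listed, and the empty set otherwise. The second expectation equals $\mathbb E_*D(\mathcal S)$. We have $\mathbb E_*W(\mathcal S)\le\sum_{i,j}\sum_{c\text{ rival}}T_{ijc}$, where
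$$
T_{ijc}=b_c^{-(N-2)}\,\mathbb E_*\big[\sqrt{w_c\Lambda_c}\,\mathbf 1\{Z_i\in G_{c^*},\,Z_j\in G_c\}\big].
$$
By independence,
$$
T_{ijc}=\begin{cases}\mathbb E_*[\sqrt{w_cL_c}\,\mathbf 1_{G_{c^*}}]\ \mathbb E_*[\sqrt{L_c}\,\mathbf 1_{G_c}],&i\ne j,\\ b_c\,\mathbb E_*[\sqrt{w_cL_c}\,\mathbf 1_{G_{c^*}}\mathbf 1_{G_c}],&i=j.\end{cases}
$$
In both cases, Cauchy–Schwarz gives $T_{ijc}^2\le\mathbb E_*[w_cL_c\mathbf 1_{G_{c^*}}]\,q_*(G_c)$. Now $r\le2N$ on $G_{c^*}$, and each chain lies in at most $2N$ of the sets $G_c$. Another application of Cauchy–Schwarz gives
$$
\sum_{c\text{ rival}}T_{ijc}\le\Big(\mathbb E_*[r\mathbf 1_{G_{c^*}}]\sum_cq_*(G_c)\Big)^{1/2}\le2N.
$$
Thus $\mathbb E_*W(\mathcal S)\le2N^3$. Lemma A.2 and Jensen's inequality give $\mathbb E_*D(\mathcal S)\le\sqrt{2\log(1+N^3)/(N-2)}$. ∎

### B.3 Combining the Bounds

Let $\mathcal H$ be the set of contexts with $\bar\epsilon(c)>1/2$ and $N<(1-\bar\epsilon(c))^{-2}$. For $c^*\notin\mathcal H$, Lemmas B.2 and B.3 give $\mathbb E_*D(\mathcal C_1)\lesssim\Psi_N(\bar\epsilon(c^*))$. Under a uniform prior, $\mathcal C_1$ contains every rival, so the first part of Lemma A.1 proves the last assertion of the theorem.

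For an arbitrary prior, by the second part of Lemma A.1 it remains to show
$$
\mathbb E[D(\mathcal C_1)\mathbf 1\{c^*\in\mathcal H\}]\lesssim\mathbb E\,\Psi_N(\bar\epsilon(c^*)).
$$
For $N=2$ this holds because $\Psi_2(\delta)\ge1/\sqrt2$ when $\delta>1/2$. For $N\ge3$, the left side is at most
$$
\mathbb E\big[h_{\hat c}\mathbf 1\{c^*\in\mathcal H;\ c^*\text{ and }\hat c\text{ are listed}\}\big]+\mathbb P(c^*\text{ is not listed})+\mathbb P(\hat c\text{ is not listed}).
$$
For $c\in\mathcal H$ we have $\log N<2\log\frac1{1-\bar\epsilon(c)}$. By Lemma B.4 and $h_{\hat c}\le1$, the first term is $\lesssim\mathbb E\,\Psi_N(\bar\epsilon(c^*))$.

The two probabilities are equal, since $(c^*,Z_{1:N})$ and $(\hat c,Z_{1:N})$ have the same law. By Lemma B.4, each is at most $2\,\mathbb E\,\bar\epsilon(c^*)^N$. Finally, $\delta^N\le\Psi_N(\delta)$ for all $\delta\in[0,1)$. This proves the first assertion, and the second follows because $\Psi_N$ is nondecreasing. ∎

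## C Proof of Theorem 3.2

All languages below have a uniform prior, chains of the form $(x_0,x_1,\text{stop})$ with $\theta_i=x_i$, and an input whose law does not depend on the context.

Suppose that, for each input $x_0$, the contexts can be split into pairs $\{c,c'\}$ such that
$$
\mathrm{TV}\big(q_c(\cdot\mid x_0),q_{c'}(\cdot\mid x_0)\big)\ge t,\qquad \sum_{z_{1:N}}\min\{q_c^{\otimes N}(z_{1:N}),q_{c'}^{\otimes N}(z_{1:N})\}\ge\omega.
$$
On any prompt, the errors of a prediction against $c$ and against $c'$ sum to at least $t$. Averaging over prompts, pairs and inputs shows that every predictor has
$$
\mathbb E\,\mathrm{Err}_N\ge t\omega/2. \tag{9}
$$

**The case $\delta\le1/2$.** Write $N=2n$ and $t=\max\{\sqrt{1-2\delta},N^{-1/2}\}$. Take two contexts $c=\pm1$ and a constant input. Let $x_1=c$ with probability $(1+t)/2$, and $x_1=-c$ otherwise. Both mean ambiguities equal $(1-t^2)/2\le\delta$.

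Put $s=(1-t)/(1+t)$. Keeping only the prompts with $n+j$ minus signs, for $0\le j\le\sqrt n$, we may take
$$
\omega=(1-t^2)^n\sum_{0\le j\le\sqrt n}4^{-n}\binom{2n}{n+j}s^j.
$$
By Stirling's formula, $4^{-n}\binom{2n}{n+j}\gtrsim N^{-1/2}$ in this range. Since $s\le e^{-2t}$, $1-s\le2t$ and $2t\sqrt n\ge1$,
$$
\sum_{0\le j\le\sqrt n}s^j\ge\frac{1-s^{\sqrt n}}{1-s}\ge\frac{1-e^{-1}}{2t}.
$$
Also $(1-t^2)^n\ge\frac12(2\delta)^n$, because $(1-1/N)^n\ge\frac12$. So (9) gives $\mathbb E\,\mathrm{Err}_N\gtrsim(2\delta)^{N/2}/\sqrt N$.

**The case $\delta>1/2$.** We give one language for each term of $\Psi_N$.

For the first, let $d=\lfloor\log_2\frac1{1-\delta}\rfloor\ge1$ and $t=\frac12\min\{1,\sqrt{d/N}\}$. The contexts are the vectors $c\in\{\pm1\}^d$, and $x_0$ is uniform on $\{1,\dots,d\}$. Let $x_1=c_{x_0}$ with probability $(1+t)/2$, and $x_1=-c_{x_0}$ otherwise. By (2), $\bar\epsilon(c)\le1-2^{-d}\le\delta$.

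For the input $i$, pair the contexts that differ only in coordinate $i$. Such a pair has
$$
\sum_z\sqrt{q_c(z)q_{c'}(z)}=1-\frac{1-\sqrt{1-t^2}}d\ge1-\frac1{4N}.
$$
The same sum for the $N$-fold products is at least $3/4$. By (4), their total variation distance is at most $\sqrt7/4$, so we may take $\omega=1/4$. Then (9) gives
$$
\mathbb E\,\mathrm{Err}_N\ge t/8\gtrsim\min\Big\{1,\sqrt{\tfrac1N\log_2\tfrac1{1-\delta}}\Big\}.
$$

For the second, the contexts are the vectors $c\in\{\pm1\}^{2N}$, and $x_0$ is uniform on $\{1,\dots,2N\}$. With probability $1-\delta$, the message $x_1$ spells out the whole of $c$. Otherwise $x_1=c_{x_0}$. Chains of the first kind have ambiguity zero, so $\bar\epsilon(c)\le\delta$. The same pairing has $t=1$ and $\omega=\delta^N(1-\frac1{2N})^N\ge\delta^N/2$. Hence $\mathbb E\,\mathrm{Err}_N\ge\delta^N/4$.

The larger of these two lower bounds is $\gtrsim\Psi_N(\delta)$. ∎

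## D Proof of Theorem 4.1

By the definition of $\gamma$, every context has $w_c\ge1/\gamma$.

(i) The prediction is a mixture that gives weight $q(c^*\mid x_0,Z_{1:N})$ to $q_*(\cdot\mid x_0)$. This weight is $1/(1+B')$, where
$$
B'=\sum_{c\ne c^*}w_c\frac{q_c(x_0)}{q_*(x_0)}\Lambda_c.
$$
Thus $\Delta(x_0)\le B'/(1+B')$. By (3), $L_c(Z_k)\le r_k/w_c\le\gamma r_k$ for $c\ne c^*$. Hence $B'\le B$.

(ii) Apply Lemma A.3 with $t=16/\alpha^2$. With probability at least $1-\alpha$, we have $W(\mathcal C_\gamma)\le R$. Since $\mathcal C_\gamma$ contains every rival, Lemma A.1 gives $\mathrm{Err}_N\le2D(\mathcal C_\gamma)$, and Lemma A.2 yields the first bound. On the same event,
$$
D(\mathcal C_\gamma)\le\sum_{c:\,h_c>0}w_c\Lambda_c\le\Big(\sum_{c:\,h_c>0}\sqrt{w_c\Lambda_c}\Big)^2\le\big(b_{\max}^{N-2}\,W(\mathcal C_\gamma)\big)^2\le R^2b_{\max}^{2(N-2)},
$$
which yields the second. ∎

## E Proof of Proposition 4.2

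Both parts start from one family. The contexts are $c^*$ and the vectors $u\in\mathbb F_2^d$. The input $x_0$ is a uniform nonzero vector of $\mathbb F_2^d$. Under $c^*$ the message $x_1$ is an independent fair bit, and under $u$ it is $\langle u,x_0\rangle$.

With probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$, the inputs of $d$ examples form a basis. In that case exactly one vector $u$ agrees with all $d$ examples, and its likelihood ratio against $c^*$ is $2^d$.

(a) Take $d=N$, $\pi(c^*)=1/2$ and $\pi(u)=2^{-d-1}$, so that $\gamma=2^N$. Each chain agrees with half of the vectors $u$. Its odds are therefore $2^{d-1}\cdot2^{-d}\cdot2=1$, and its ambiguity is $1/2$. When the inputs form a basis, $c^*$ and the surviving $u$ each have posterior probability $1/2$. A new input does not change the posterior, so $\Delta(x_0)=1/4$ for every $x_0$.

(b) Take $d=N-1$ and the uniform prior. Add a special chain $z_\circ$ with an input of its own. It has probability $1/N$ under $c^*$ and probability $2^{-d}/N$ under each $u$. With the remaining probability, a chain is generated as above. Then $r(z_\circ)=1$.

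With probability at least $\frac14(1-1/N)^{N-1}\ge1/(4e)>1/11$, exactly one example is $z_\circ$ and the inputs of the others form a basis. On this event $r_{(1)}\le1$. Put $\lambda=(1-2^{-d}/N)/(1-1/N)\ge1$. Given the examples and any ordinary input $x_0$, the posterior odds of the surviving $u$ against $c^*$ are
$$
2^{-d}\,(2\lambda)^d\,\lambda\ge1.
$$
So $\Delta(x_0)\ge1/4$ for all ordinary inputs, and $\mathrm{Err}_N\ge\frac14(1-1/N)\ge1/6$. ∎
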